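# Target alignment and minimax rates in kernel classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Source and capacity conditions determine the optimal rates of kernel regression. We establish the corresponding rates for classification, where the labels are the signs of the target function, observed exactly or with bounded noise. For bounded kernels and arbitrary input distributions, we find the minimax rate, up to constant factors, for all source, capacity and margin exponents and for any amount of unlabeled data. It is attained by a single classifier, built on spectral truncation of the kernel matrix, that knows none of the exponents. In contrast, the worst-case error of the support vector machine stops improving as soon as the target belongs to the RKHS, however it is tuned. We also identify a later saturation that affects every supervised learner. It occurs exactly when the margin exponent is less than two, and unlabeled data remove it.

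## 1 Introduction

The statistical theory of kernel regression is organized around two exponents. The *capacity* $\alpha$ describes the decay of the kernel eigenvalues. The *source* $\gamma$ describes how well the target is aligned with the leading eigenfunctions, with $\gamma\ge 1/2$ implying membership in the reproducing kernel Hilbert space (RKHS). The minimax rate is $n^{-2\gamma\alpha/(2\gamma\alpha+1)}$ for all $\gamma\ge1/2$ [4, 5].

Much less is known when only the sign of the target is observed. Cui, Loureiro, Krzakala and Zdeborová [8] drew attention to this gap. For Gaussian features, they predicted that the error exponent of the max-margin support vector machine (SVM) stops improving at $\gamma=1/2$. They also noted that many standard kernels violate the Gaussian assumption. The closest worst-case guarantee they found, adapted from [15], has exponent $\min\{1/2,\alpha/(3+\alpha)\}$. It applies only to targets in the RKHS and does not improve with $\gamma$. To our knowledge, the optimal distribution-free rate has remained open, as has the question of whether alignment beyond RKHS membership improves it.

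In this paper, we answer both questions using an idea of Amini, Baumgartner and Feng [1]. They showed that truncating the spectrum of the kernel matrix defines a new, data-dependent RKHS, in which ridge regression no longer saturates. The leading eigenfunctions are then paid for by their number instead of their norm, and a strongly aligned target leaves little outside their span. In classification, this remainder replaces the norm of the target in the margin bound. We bound it sharply and show that no learner can avoid paying for it.

**Our main contributions**

(i) We define a truncated kernel classifier (TKC) and bound its risk in terms of a truncated RKHS norm (Proposition 1).

(ii) We bound the part of an aligned target that escapes the leading *empirical* eigenspace. The bound needs no moment condition beyond a bounded kernel and has no logarithmic factor (Theorem 1).

(iii) We show that the SVM saturates at $\gamma=1/2$, even for a target spanned by two eigenfunctions and with oracle tuning (Proposition 2).

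(iv) We determine the minimax rate for all exponents and all numbers of labeled and unlabeled samples, and show that TKC attains it adaptively (Theorem 2). For every $\gamma>1/2$, this rate is polynomially faster than the worst-case rate of the SVM.

**Related work.** The advantage of spectral truncation in regression is studied in [1, 9, 10]. Kim et al. [11] give instance-wise bounds for designs with independent sub-Gaussian coordinates. Bounded kernels allow rare inputs with large features, and these produce different exponents in Theorem 1.

Wang et al. [18] extend the analysis of [1] to Lipschitz losses, with alignment imposed on the population minimizer of the loss. Similarly, plug-in analyses [2, 19] impose smoothness on $\mathbb E[y\mid x]$. For noiseless labels, both the hinge minimizer and $\mathbb E[y\mid x]$ jump at the decision boundary, however smooth the underlying target is. We follow [8] and place the alignment on the target itself.

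Trade-offs between dimension and margin appear in [14], and kernels reshaped by unlabeled data appear in [7, 20]. Our proofs use the PAC-Bayes inequality for Gibbs classifiers [6, 21], Gaussian comparison measures as in [12], and an exchangeability argument in the spirit of [13].

## 2 Kernel Classification

Let $\mathbb K$ be a kernel with $\mathbb K(x,x)\le1$ and separable RKHS $\mathbb H$. We identify an input with its feature vector, so that $x\in\mathbb H$, $\|x\|\le 1$ and $\mathbb K(x,x')=\langle x,x'\rangle$. Functions in the RKHS are written $f_\theta=\langle\theta,\cdot\rangle$. Every such $\mathbb H$ embeds in $\ell^2$, so we take $\mathbb H=\ell^2$ and allow any input distribution $P$ on its unit ball.

For a target $f^*\in L^2(P)$, the label $y\in\{\pm1\}$ satisfies
$$
\mathbb P\big(y\ne \operatorname{sign} f^*(x)\mid x\big)\le (1-h)/2, \tag{1}
$$
where $h\in(0,1]$ is fixed. The noiseless model is $h=1$. We observe $N$ i.i.d. inputs, of which the first $n\ge2$ are labeled. Supervised learning is the case $N=n$, and $N=\infty$ means that $P$ is known.

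The excess risk and the disagreement of a classifier $c$ are
$$
\mathcal E(c)=\mathbb P(c(x)\ne y)-\mathbb P(\operatorname{sign}f^*(x)\ne y),\qquad d(c)=P\big(c(x)\neq \operatorname{sign}f^*(x)\big).
$$
By (1), we have $h\,d(c)\le\mathcal E(c)\le d(c)$. The SVM with cost $\tau\in(0,\infty]$ predicts with the sign of $f_{\hat\theta_\tau}$, where
$$
\hat\theta_\tau=\operatorname*{argmin}_{\theta\in\mathbb H}\ \tfrac12\|\theta\|^2+\tau\sum_{i=1}^n\big(1-y_i\langle\theta,x_i\rangle\big)_+ . \tag{2}
$$
The value $\tau=\infty$ gives the max-margin classifier.

Let $\Sigma=\mathbb E[x\otimes x]$ have nonzero eigenvalues $1\ge\mu_1\ge\mu_2\ge\cdots$ and unit eigenvectors $v_j$.

**Assumption 1.** For some $\alpha>1$, $q>0$ and $L\ge1$,
$$
\mu_j\le Lj^{-\alpha}\ \text{ for all } j,\qquad P\big(|f^*(x)|\le t\big)\le Lt^q\ \text{ for all }t>0 .
$$

The second inequality is a margin condition. Some such condition is needed, since shrinking $f^*$ does not change the labels. If $f^*(x)$ has a bounded density, as in [8], it holds with $q=1$.

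**Notation.** The constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\gamma,q,h,L$. We set $\operatorname{sign}(0)=1$ and
$$
\kappa=\frac q{q+2},\qquad \nu_k=\min\{k^{-\alpha},1/n\},\qquad s(u,v)=\frac{\kappa(u+v)}{1+\kappa u}.
$$
The last function records the solution of a balance equation:
$$
k/n=(k^{-u}n^{-v})^\kappa\quad\Longleftrightarrow\quad k/n=n^{-s(u,v)}. \tag{3}
$$

## 3 Truncated Kernel Classification

Set aside the first $m=\lfloor n/2\rfloor$ labeled pairs. Let $\widehat\Sigma=\sum_j\hat\mu_j\,\hat v_j\otimes\hat v_j$ be the average of $x_i\otimes x_i$ over the other $N'=N-m\ge N/2$ inputs. Its eigenpairs are obtained from the kernel matrix of those inputs. For $N=\infty$, take $\widehat\Sigma=\Sigma$.

For a threshold $\lambda>0$, the span of $\{\hat v_j:\hat\mu_j>\lambda\}$ is the truncated RKHS of [1]. Let $Q_\lambda$ be the projection onto its orthogonal complement. For an integer $p\ge1$, define
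$$
A_{\lambda,p}=Q_\lambda+\sum_{\hat\mu_j>\lambda}(\hat\mu_j/\lambda)^p\,\hat v_j\otimes\hat v_j .
$$
The kernel $\langle x,A_{\lambda,p}x'\rangle$ has RKHS norm
$$
\|\theta\|_{\lambda,p}^2=\langle\theta,A_{\lambda,p}^{-1}\theta\rangle=\|Q_\lambda\theta\|^2+\sum_{\hat\mu_j>\lambda}(\lambda/\hat\mu_j)^p\langle\theta,\hat v_j\rangle^2 ,
$$
which we call the *truncated norm*. As $p\to\infty$, it decreases to the distance from $\theta$ to the truncated RKHS.

Define a prior $\Pi$ on classifiers as follows. Draw $(\lambda,p)=(2^{-i},p)$ with probability $2^{-i-p-1}$, for integers $i\ge0$ and $p\ge1$. Independently, draw a jointly measurable centered Gaussian process $W$ on $\mathbb H$ with covariance $\langle x,x'\rangle$. Set $c(x)=\operatorname{sign}W(A_{\lambda,p}^{1/2}x)$.

The *truncated kernel classifier* $\hat c$ is one draw from the Gibbs distribution
$$
\widehat\Pi(dc)\ \propto\ \exp\Big(-\frac h2\sum_{i=1}^m 1\{c(x_i)\ne y_i\}\Big)\,\Pi(dc). \tag{4}
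$$
It does not depend on $\alpha$, $\gamma$, $q$ or $L$.

### 3.1 The truncated norm controls the risk

**Proposition 1.** *Under Assumption 1, let $1\le k\le n$, let $(\lambda,p)$ be a pair in the support of the prior with $\lambda\ge k^{-\alpha}$, and let $\theta\in\mathbb H$ be deterministic. Then*
$$
\mathbb E\,\mathcal E(\hat c)\ \lesssim\ \frac{pk}n+\Big(\nu_k\,\mathbb E\|\theta\|_{\lambda,p}^2+\|f_\theta-f^*\|_{L^2(P)}^2\Big)^\kappa .
$$

The first term is the cost of the leading directions. The second is a margin bound in the truncated norm. Unlike the estimator of [1], TKC keeps the directions below the threshold, with their ordinary norm. This is what produces the factor $\nu_k$, which can be much smaller than $k^{-\alpha}$.

## 4 Target alignment

The functions $\phi_j=f_{v_j}/\sqrt{\mu_j}$ are orthonormal in $L^2(P)$. We use the population version of the alignment spectrum of [1].

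**Definition 1.** The *alignment spectrum* of $f^*=\sum_j\xi_j\phi_j$ is the sequence $(\xi_j)$. For $\gamma>0$, the class $\mathcal P_\gamma$ consists of all problems that satisfy (1), Assumption 1 and
$$
\sum_j \xi_j^2\,\mu_j^{-2\gamma}\le L. \tag{5}
$$

When $\gamma\ge1/2$, we have $f^*=f_{\theta^*}$ with $\theta^*=\sum_j\xi_j\mu_j^{-1/2}v_j$. Condition (5) refers to the eigenvectors of $\Sigma$, whereas the learner truncates $\widehat\Sigma$. The next result measures what is lost. Throughout, let
$$
\beta=\min\{(2\gamma-2)_+,\,1\}.
$$

**Theorem 1 (Empirical alignment).** *For every problem in $\mathcal P_\gamma$ with $\gamma>1/2$, and every positive $\lambda\ge1/N'$,*
$$
\mathbb E\|Q_\lambda\theta^*\|^2\ \lesssim\ \lambda^{2\gamma-1}+\frac{\lambda^{(1-1/\alpha)\beta}}{N}. \tag{6}
$$
*The same bound holds for $\mathbb E\|\theta^*\|_{\lambda,p}^2$ whenever $p\ge2\gamma+1$.*

The first term is present even when $\Sigma$ is known. The second is the price of estimating the eigenspace. For $\gamma>1$ it is smaller than the usual perturbation bound $1/N$, and this improvement is needed to match the lower bound in Theorem 2.

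### 4.1 Bandlimited alignment

We first show that the SVM can fail to exploit even a bandlimited alignment spectrum. Put
$$
s_0=\max\{s(\alpha,0),\,s(0,1)\}=\max\Big\{\frac{\alpha\kappa}{1+\alpha\kappa},\ \kappa\Big\}.
$$

**Proposition 2.** *For all large $n$, there is a noiseless problem with $\xi_j=0$ for $j>2$ such that:*

*(a) it belongs to $\mathcal P_\gamma$ for every $\gamma>0$, provided $L\ge L_0(\alpha,\gamma,q)$;*

*(b) with probability at least $1/2$, the SVM (2) has error $\gtrsim n^{-s_0}$ simultaneously for all $\tau\in(0,\infty]$.*

Theorem 2 shows that $n^{-s_0}$ is the minimax rate at $\gamma=1/2$. In the worst case, therefore, the SVM gains nothing from further alignment.

### 4.2 Polynomial alignment

We now state the main result. For $k\ge1$, let $r_k=\min\{k,N^{1/\alpha}\}$ and
$$
b_k=\begin{cases}\nu_k^{2\gamma}, & \gamma\le1/2,\\[2pt] \nu_k\big(r_k^{-(2\gamma-1)\alpha}+r_k^{-(\alpha-1)\beta}/N\big), & \gamma>1/2.\end{cases}
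$$

**Theorem 2 (Minimax rate).** *Let $\alpha>1$, $\gamma>0$, $q>0$, $h\in(0,1]$ and $L\ge L_0(\alpha,\gamma,q)$. For all $n\ge 2$ and $n\le N\le\infty$,*
$$
\inf_{\tilde c}\ \sup_{\mathcal P_\gamma}\ \mathbb E\,\mathcal E(\tilde c)\ \asymp\ \min_{1\le k\le n}\Big\{\frac kn+b_k^{\kappa}\Big\}, \tag{7}
$$
*where the infimum is over all learners, possibly randomized. TKC attains this rate. In the following cases, the rate is $n^{-s}$ with an explicit exponent.*

*(a) If $\gamma\le1/2$, then for every $N$,*
$$s=\max\{s(2\gamma\alpha,0),\ s(0,2\gamma)\}.$$

*(b) If $\gamma>1/2$ and $N=\infty$, then*
$$s=\max\{s(2\gamma\alpha,0),\ s((2\gamma-1)\alpha,1)\}.$$

*(c) If $\gamma>1/2$ and $N=n$, put $\delta=\min\{2\gamma-1,\ 1+(1-1/\alpha)\beta\}$. Then*
$$
s=\begin{cases}s(\alpha,\delta), & (1+\delta)\kappa\le1-1/\alpha,\\[2pt] \min\{s((2\gamma-1)\alpha,1),\ s((\alpha-1)\beta,2)\}, & \text{otherwise.}\end{cases}
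$$

For $\gamma>1/2$, the ratio $b_k/\nu_k$ decays at least as a power of $r_k$, so $s>s_0$. By Proposition 2, the SVM is polynomially suboptimal throughout this range.

When $P$ is known, $s\to1$ as $\gamma\to\infty$. In the supervised case this happens if and only if $q\ge2$. Indeed, $\beta$ and $\delta$ are constant for $\gamma\ge3/2$, the first case of (c) then requires $q<2$ and gives $s<1$, and $s(\alpha-1,2)<1$ exactly when $\kappa<1/2$. For $q=1$, the supervised exponent reaches $(\alpha+1)/(\alpha+2)$ at $\gamma=\frac32+\frac1{2\alpha}$ and stays there.

As an illustration, take $\alpha=2$ and $q=1$. There are four regimes:

1. For $\gamma\le\frac12$, the exponent is $\frac{4\gamma}{4\gamma+3}$, with or without unlabeled data. It reaches $s_0=\frac25$ at $\gamma=\frac12$.
2. For $\frac12<\gamma<\frac34$, the supervised exponent is $\frac{2\gamma+1}5$. Knowing $P$ improves it to $\frac{4\gamma}{4\gamma+3}$. Here the alignment can come from inputs too rare to appear in the sample.
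3. For $\frac34\le\gamma\le\frac74$, the exponent is $\frac{4\gamma-1}{4\gamma+1}$, and unlabeled data do not help.
4. For $\gamma>\frac74$, the supervised exponent stays at $\frac34$, while knowing $P$ gives $\frac{4\gamma-1}{4\gamma+1}$. Here the error in the leading empirical eigenvectors is the bottleneck.

In this example, the worst-case guarantee quoted in [8] has exponent $\frac25$ in each of the last three regimes.

## 5 Conclusion

We determined the minimax rate of kernel classification under source, capacity and margin conditions. As in regression, spectral truncation recovers the benefit of alignment that the RKHS penalty loses. The remaining limit is the accuracy with which the leading eigenspace can be estimated, and Theorem 2 quantifies how much unlabeled data are needed to overcome it.

**Limitations and extensions.** The upper bound holds for every bounded kernel. The lower bounds are worst-case over kernels and input distributions, so a particular kernel or a Gaussian design can allow faster rates. We make no claim about the cost of sampling from (4), and we have not optimized the dependence on $h$. Noise that approaches $1/2$ near the decision boundary is outside our model.

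## 6 Proofs

This section proves Theorem 2. Proposition 1, Theorem 1 and Proposition 2 are proved in Appendix A.

Regard $k$ as a real variable. The function $b_k^\kappa$ is continuous and nonincreasing, with $b_1^\kappa\ge1/n$ and $b_n\le1$. Hence there is a unique $k^*\in[1,n]$ with $k^*/n=b_{k^*}^\kappa$, and the right side of (7) is $\asymp k^*/n$.

**Upper bound.** Apply Proposition 1 with $k=\lceil k^*\rceil$.

If $\gamma\le1/2$, take $\lambda=p=1$, so that $A_{\lambda,p}=I$. Take $\theta=\sum_{\mu_j>\nu_k}\xi_j\mu_j^{-1/2}v_j$. By (5),
$$\|\theta\|^2\le L\nu_k^{2\gamma-1},\qquad \|f_\theta-f^*\|^2_{L^2(P)}\le L\nu_k^{2\gamma}.$$

If $\gamma>1/2$, take $\theta=\theta^*$ and $p=\lceil2\gamma+1\rceil$. Let $\lambda$ be the smallest value $2^{-i}$ that is at least $\max\{k^{-\alpha},2/N\}$. Then $\lambda\ge1/N'$ and $\lambda\asymp r_k^{-\alpha}$, so Theorem 1 gives $\nu_k\,\mathbb E\|\theta^*\|^2_{\lambda,p}\lesssim b_k$.

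In both cases, $\mathbb E\,\mathcal E(\hat c)\lesssim k/n+b_k^\kappa\lesssim k^*/n$.

**Lower bound.** We use noiseless problems, which satisfy (1) for every $h$. Constants in this part depend only on $\alpha,\gamma,q$.

Let $k$ be the largest power of two not exceeding $k^*$, so that $k/n\le b_k^\kappa$. Let $r$ be the largest power of two not exceeding $r_k$. Then $r$ divides $k$ and $r^\alpha\le N$. Moreover, $r<k$ implies $r^\alpha>2^{-\alpha}N$.

*Step 1: the input distributions.* Fix orthonormal vectors $e_0,e_*,e_1,\dots,e_k$. Split $\{1,\dots,k\}$ into $r$ equal blocks $B_1,\dots,B_r$. For $\omega\in\{\pm1\}^k$, define the unit vectors
$$
u_l=\sqrt{r/k}\sum_{j\in B_l}\omega_je_j,\qquad u=\frac1{\sqrt r}\sum_{l=1}^ru_l=\frac1{\sqrt k}\sum_{j=1}^k\omega_je_j .
$$
For parameters $w\in\{0,\,2^{-\alpha-3}r^{-\alpha}\}$, $w'\in\{0,\frac14\}$ and $\eta\in\{0,\sqrt{r^\alpha/N}\}$, let $P_\omega$ have the following atoms.

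| Atom | Indices | Mass |
|---|---|---|
| $\sqrt{n\nu_k}\,e_j$ (the *probes*) | $j\le k$ | $1/(8n)$ |
| $\frac12\big(e_0+\sigma'(e_*+\sigma u_l)\big)$ | $l\le r$ and $\sigma,\sigma'=\pm1$ | $w(1+\sigma\eta)/4$ |
| $\frac12(e_0+\sigma'e_*)$ | $\sigma'=\pm1$ | $w'/2$ |
| $\frac12e_0$ | | the remainder |

All atoms lie in the unit ball. By symmetry in $\sigma'$, the vector $e_0$ is an eigenvector of $\Sigma$, with eigenvalue in $[\frac18,\frac14]$. The plane spanned by $(e_*,u)$ is invariant, and on it $\Sigma$ has the matrix
$$
\begin{pmatrix}M_{11}&M_{12}\\M_{12}&M_{22}\end{pmatrix}=\frac14\begin{pmatrix}rw+w'&\eta w\sqrt r\\ \eta w\sqrt r& w+\nu_k/2\end{pmatrix}. \tag{8}
$$
The other nonzero eigenvalues are $r-1$ copies of $w/4+\nu_k/8\le r^{-\alpha}$ and $k-r$ copies of $\nu_k/8\le k^{-\alpha}$. Therefore $\mu_j\le3^\alpha j^{-\alpha}$ for all $j$.

*Step 2: the parameters.* We choose $w,w',\eta$ so that (8) has a unit eigenvector $z$, with eigenvalue $\Lambda>0$ and $S:=\langle z,u\rangle>0$, satisfying
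$$
\nu_k\,\Lambda^{2\gamma-1}S^2\gtrsim b_k. \tag{9}
$$
Since $r\le r_k$, it suffices to prove this with $r$ in place of $r_k$ in the definition of $b_k$.

Case 1: $\gamma\le1/2$. Take $w=w'=\eta=0$ and $z=u$. Then $\Lambda=\nu_k/8$ and $S=1$, which gives (9).

Case 2: $\gamma>1/2$ and $r^{-(2\gamma-1)\alpha}\ge r^{-(\alpha-1)\beta}/N$. Take $w>0$, $w'=\eta=0$ and $z=u$. Then $\Lambda\gtrsim r^{-\alpha}$ and $S=1$, which gives (9).

Case 3: neither of the above. Since $r^\alpha\le N$, this forces $\gamma>1$ and $N<\infty$. Take $w>0$ and $\eta>0$, with $w'=0$ if $\gamma\le3/2$ and $w'=\frac14$ otherwise. Let $z=(z_1,S)$ be the top eigenvector of (8), with positive entries.

As $M_{22}\lesssim M_{11}$, we have $\Lambda\asymp M_{11}$. The eigenvector equation gives $M_{12}z_1=(\Lambda-M_{22})S\le\Lambda S$. Also $M_{12}\le\Lambda$ and $\max\{z_1,S\}\ge1/\sqrt2$. It follows that $S\ge M_{12}/(\sqrt2\Lambda)$, and so
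$$
\Lambda^{2\gamma-1}S^2\gtrsim M_{11}^{2\gamma-3}M_{12}^2\asymp M_{11}^{2\gamma-3}\,\frac{r^{1-\alpha}}N\asymp\frac{r^{-(\alpha-1)\beta}}N .
$$
The last step uses $M_{11}\asymp r^{1-\alpha}$ for $\gamma\le3/2$ and $M_{11}\asymp1$ otherwise. This proves (9).

*Step 3: the targets.* Let $f^*=f_\theta$ with $\theta=e_0+\frac14\Lambda^{\gamma-1/2}z$. The left side of (5) is at most $8^{2\gamma}+1$.

On every atom of positive mass other than the probes, $f^*\ge\frac14$. In Case 1 the only such atom is $e_0/2$, and in the other cases $\Lambda^{\gamma-1/2}\le1$. On the $j$th probe, $f^*=t\,\omega_j$ with $t>0$ and
$$
t^2=\frac{n\nu_k\Lambda^{2\gamma-1}S^2}{16k}\gtrsim\frac nk\,b_k\ge\Big(\frac kn\Big)^{1/\kappa-1}=\Big(\frac kn\Big)^{2/q}.
$$
The probes have total mass $k/(8n)\lesssim t^q$, so the margin condition holds. All $2^k$ problems thus belong to $\mathcal P_\gamma$ when $L\ge L_0(\alpha,\gamma,q)$.

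*Step 4: testing.* We use Assouad's argument [16]. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is subadditive over products, and total variation distance is at most $H$.

Flipping $\omega_j$ changes the label of the $j$th probe and the atoms of the block containing $j$. It changes no other atom, mass or label. Suppose $N<\infty$.

- If $r<k$, the two input distributions satisfy $H^2\le2w\le1/(4N)$.
- If $r=k$, the flip only exchanges the masses $w(1\pm\eta)/4$. Then $H^2=w(\sqrt{1+\eta}-\sqrt{1-\eta})^2\le2w\eta^2\le1/(4N)$.

For a labeled pair, the changed label adds $1/(4n)$. The two laws of the full data set therefore satisfy $H^2\le1/2$. If $N=\infty$, then $r=k$ and $\eta=0$, so $P_\omega$ does not depend on $\omega$ and the same bound holds.

With $\omega$ uniform, any learner consequently mislabels each probe with probability at least $(1-2^{-1/2})/2$. Summing over the probes, its average risk is at least $k/(60n)\ge k^*/(120n)$. This proves (7).

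**Proof of parts (a) and (b).** Here $b_k$ is the minimum of two monomials $k^{-u}n^{-v}$. So $k^*$ is the smaller of the two solutions given by (3), and $s$ is the larger of the two exponents.

**Proof of part (c).** For $k\ge n^{1/\alpha}$, we have $b_k\asymp k^{-\alpha}n^{-\delta}$. Evaluating at $k=n^{1/\alpha}$ shows that $k^*\gtrsim n^{1/\alpha}$ exactly when $(1+\delta)\kappa\le1-1/\alpha$. In that case, (3) gives $s=s(\alpha,\delta)$. Otherwise, for large $n$, the crossing lies in the range $k\le n^{1/\alpha}$, where
$$b_k=k^{-(2\gamma-1)\alpha}n^{-1}+k^{-(\alpha-1)\beta}n^{-2}.$$
Then $k^*$ has the order of the larger of the two solutions given by (3). ∎

## References

[1] A. A. Amini, R. Baumgartner and D. Feng. Target alignment in truncated kernel ridge regression. *NeurIPS*, 2022. arXiv:2206.14255.

[2] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

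[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, 2018.

[5] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

[6] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes, 2007.

[7] O. Chapelle, J. Weston and B. Schölkopf. Cluster kernels for semi-supervised learning. *NIPS*, 2002.

[8] H. Cui, B. Loureiro, F. Krzakala and L. Zdeborová. Error scaling laws for kernel classification under source and capacity conditions. *Machine Learning: Science and Technology*, 2023. arXiv:2201.12655.

[9] L. H. Dicker, D. P. Foster and D. Hsu. Kernel ridge vs. principal component regression: minimax bounds and the qualification of regularization operators. *Electronic Journal of Statistics*, 2017.

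[10] L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. *Theory of Probability and Mathematical Statistics*, 2023.

[11] J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

[12] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

[13] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.

[14] S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR*, 2013.

[15] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

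[18] C. Wang, X. He, Y. Wang and J. Wang. On the target-kernel alignment: a unified analysis with kernel complexity. *NeurIPS*, 2024.

[19] Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 2007.

[20] R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan and P. Ravikumar. Spectrally transformed kernel regression. *ICLR*, 2024.

[21] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.

## A Remaining proofs

Let $D(\lambda)=\sum_j\log(1+\mu_j/\lambda)$. Comparison with an integral gives
$$
D(\lambda)\le (L/\lambda)^{1/\alpha}\int_0^\infty\log(1+u^{-\alpha})\,du\lesssim\lambda^{-1/\alpha}. \tag{10}
$$
Hadamard's inequality in the eigenbasis of $\Sigma$, followed by Jensen's inequality, gives
$$
\mathbb E\log\det(I+\widehat\Sigma/\lambda)\le D(\lambda). \tag{11}
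$$

### Proof of Proposition 1

Condition on $\widehat\Sigma$, which is independent of the first $m$ pairs. Write $A=A_{\lambda,p}$.

*Step 1: the Gibbs inequality.* We recall the standard argument [6, 21]. Let
$$X_i(c)=1\{c(x_i)\ne y_i\}-1\{\operatorname{sign}f^*(x_i)\ne y_i\}.$$
Its mean is $\mathcal E(c)$ and its second moment is $d(c)\le\mathcal E(c)/h$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb E e^{-hX_i(c)/2}\le e^{-h\mathcal E(c)/4}$. Hence
$$
\mathbb E\int\exp\Big(\frac{mh}4\mathcal E(c)-\frac h2\sum_iX_i(c)\Big)\Pi(dc)\le1 .
$$
By the Donsker–Varadhan formula and Jensen's inequality,
$$
\frac{mh}4\,\mathbb E\,\mathcal E(\hat c)\le\mathbb E\Big[\frac h2\int\sum_iX_i\,d\widehat\Pi+\mathrm{KL}(\widehat\Pi\,\|\,\Pi)\Big].
$$
The distribution $\widehat\Pi$ minimizes the bracket. So for any distribution $R$ that does not depend on the first $m$ pairs,
$$
\mathbb E\,\mathcal E(\hat c)\le2\int d(c)\,R(dc)+\frac{4\,\mathrm{KL}(R\,\|\,\Pi)}{mh}. \tag{12}
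$$

*Step 2: the comparison measure.* Fix $t>0$ and set $a^2=t^2/(n\nu_k)$. Let $C$ act as $\min\{1,k^{-\alpha}/\mu_j\}$ on $v_j$ and as the identity on $\ker\Sigma$. Then $C\preceq I\preceq A$. By (10) and the inequality $\min\{u,1\}\le\log_2(1+u)$,
$$
\log\det C^{-1}\lesssim k,\qquad \mathbb E\langle x,Cx\rangle=\sum_j\min\{\mu_j,k^{-\alpha}\}\lesssim k^{1-\alpha}. \tag{13}
$$

Let $\mathbb V$ be the finite-dimensional span of $\theta$ and the ranges of $A-I$ and $C-I$. Both $A$ and $C$ preserve $\mathbb V$ and equal the identity on $\mathbb V^\perp$. Under $\Pi$, the restriction of $W$ to $\mathbb V$ is a standard Gaussian vector, independent of its restriction to $\mathbb V^\perp$.

Define $R$ by fixing the pair $(\lambda,p)$ and changing the law of this vector to $\mathcal N(A^{-1/2}\theta/a,\ A^{-1/2}CA^{-1/2})$. The new covariance is at most $I$, so the Gaussian formula for relative entropy gives
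$$
\mathrm{KL}(R\,\|\,\Pi)\le\log\frac{2^{p+1}}\lambda+\frac12\Big(\log\det A+\log\det C^{-1}+\frac{\|\theta\|^2_{\lambda,p}}{a^2}\Big).
$$
We have $\log\det A\le p\log\det(I+\widehat\Sigma/\lambda)$ and $\lambda\ge k^{-\alpha}$. Averaging over $\widehat\Sigma$ and using (10), (11) and (13),
$$
\frac1n\,\mathbb E\,\mathrm{KL}(R\,\|\,\Pi)\lesssim\frac{pk}n+\frac{\nu_k\,\mathbb E\|\theta\|_{\lambda,p}^2}{t^2}. \tag{14}
$$

*Step 3: the disagreement.* Under $R$, for each fixed $x$, the variable $aW(A^{1/2}x)$ has the law of $f_\theta(x)+a\langle x,Cx\rangle^{1/2}g$. Here $g$ is standard normal and independent of $x$. Its sign can differ from that of $f^*(x)$ only if
$$
|f^*(x)|\le|f_\theta(x)-f^*(x)|+a\langle x,Cx\rangle^{1/2}|g| .
$$
The first term on the right exceeds $t$ with probability at most $\|f_\theta-f^*\|_{L^2(P)}^2/t^2$. If $\nu_k=1/n$, then $a=t$ and the second term is at most $t|g|$. Otherwise $a^2=t^2k^\alpha/n$, and by (13) and Markov's inequality the second term exceeds $t$ with probability $\lesssim k/n$.

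Outside these events, disagreement implies $|f^*(x)|\le t(2+|g|)$. By the margin condition, this has probability at most $Lt^q\,\mathbb E(2+|g|)^q$. Therefore
$$
\int d(c)\,R(dc)\lesssim t^q+\frac kn+\frac{\|f_\theta-f^*\|^2_{L^2(P)}}{t^2}.
$$
Combine this with (12) and (14), use $m\ge n/3$, and optimize over $t$. ∎

### Proof of Theorem 1

Write $Q=Q_\lambda$ and $\Delta=\widehat\Sigma-\Sigma$. If $N=\infty$, then $\Delta=0$ and Step 1 is unnecessary. Relabel the inputs that define $\widehat\Sigma$ as $x_1,\dots,x_{N'}$.

*Step 1: a fixed vector.* We claim that for every deterministic $w\in\mathbb H$,
$$
N'\,\mathbb E\|Q\Delta w\|^2\le\min\big\{\langle w,\Sigma w\rangle,\ 36\lambda D(\lambda)\|w\|^2\big\}. \tag{15}
$$
The vector $\Delta w$ is the average of the independent centered vectors $\zeta_i=\langle x_i,w\rangle x_i-\Sigma w$. The first bound follows from $\mathbb E\|\zeta_i\|^2\le\langle w,\Sigma w\rangle$.

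For the second bound, define
$$
G=(\widehat\Sigma+\lambda)^{-1},\qquad G_1=\Big(\widehat\Sigma-\frac{x_1\otimes x_1}{N'}+\lambda\Big)^{-1},\qquad a=G\Delta w,\qquad a_1=G_1\Big(\Delta w-\frac{\zeta_1}{N'}\Big).
$$
Both $G_1$ and $a_1$ are independent of $x_1$, and
$$
a-a_1=G\big(\zeta_1-\langle x_1,a_1\rangle x_1\big)/N' . \tag{16}
$$
Let $\ell=\langle x_1,Gx_1\rangle/N'$ and $\ell_1=\langle x_1,G_1x_1\rangle/N'$. Since $\lambda N'\ge1$, we have $\ell_1\le1$. The Sherman–Morrison formula gives $\ell=\ell_1/(1+\ell_1)$, so $\ell\le\frac12$ and $\ell_1\le2\ell$. Set
$$
X=\mathbb E\langle\Delta w,a\rangle,\qquad V=\mathbb E\langle\zeta_1,G\zeta_1\rangle/N',\qquad U^2=\mathbb E\langle x_1,a_1\rangle^2 .
$$

By Cauchy–Schwarz, $\mathbb E\langle\zeta_1,Gx_1\rangle^2/N'^2\le V$. Exchangeability and independence give $X=\mathbb E\langle\zeta_1,a\rangle=\mathbb E\langle\zeta_1,a-a_1\rangle$. So (16) implies
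$$X\le V+U\sqrt V.$$
Taking the inner product of (16) with $x_1$,
$$
(1-\ell)\langle x_1,a_1\rangle=\langle x_1,a\rangle-\langle x_1,G\zeta_1\rangle/N' .
$$
By exchangeability, $\mathbb E\langle x_1,a\rangle^2=\mathbb E\langle a,\widehat\Sigma a\rangle\le X$. Hence $U\le2(\sqrt X+\sqrt V)$. It follows that $X\le3V+2\sqrt{XV}$, that is, $X\le9V$.

Next, $G\preceq G_1$, and centering can only decrease a second moment. Therefore
$$
V\le\mathbb E\big[\langle x_1,w\rangle^2\ell_1\big]\le2\|w\|^2\,\mathbb E\ell=\frac{2\|w\|^2}{N'}\,\mathbb E\operatorname{tr}(G\widehat\Sigma)\le\frac{2\|w\|^2D(\lambda)}{N'} .
$$
The last step uses $u/(1+u)\le\log(1+u)$ and (11). Finally, $Q\preceq2\lambda G$ gives $\mathbb E\|Q\Delta w\|^2\le2\lambda X$, which proves (15).

Put $T=\lambda^{1-1/\alpha}$, so that $\lambda D(\lambda)\lesssim T$. Apply the first bound in (15) to the part of $w$ with $\mu_j\le T$, and the second bound to the rest. This gives
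$$
N'\,\mathbb E\|Q\Delta w\|^2\lesssim\sum_j\min\{\mu_j,T\}\,\langle w,v_j\rangle^2 . \tag{17}
$$

*Step 2: the target.* Let $\theta_+$ be the projection of $\theta^*$ onto the span of $\{v_j:\mu_j>2\lambda\}$. By (5), $\|\theta^*-\theta_+\|^2\le L(2\lambda)^{2\gamma-1}$. If $2\lambda\ge1$, then $\theta_+=0$ and (6) follows, so assume $2\lambda<1$.

We use the series solution of a Sylvester equation [3, Chapter VII]. For $i\ge0$, set $w_i=\lambda^i\Sigma^{-i-1}\theta_+$. Then $\Sigma w_0=\theta_+$ and $\Sigma w_{i+1}=\lambda w_i$. Since $Q$ commutes with $\widehat\Sigma$,
$$
Q\Sigma w_i=-Q\Delta w_i+(Q\widehat\Sigma/\lambda)\,Q\Sigma w_{i+1}.
$$
Here $\|Q\widehat\Sigma/\lambda\|\le1$ and $\Sigma w_i\to0$. Iterating gives $\|Q\theta_+\|\le\sum_{i\ge0}\|Q\Delta w_i\|$.

The coordinates of $w_i$ satisfy
$$\langle w_i,v_j\rangle^2\le4^{-i}\mu_j^{2\gamma-3}\,(\xi_j^2\mu_j^{-2\gamma})\,1\{\mu_j>2\lambda\}.$$
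By Minkowski's inequality, (17) and (5),
$$
\mathbb E\|Q\theta_+\|^2\lesssim\frac1{N'}\ \sup_{2\lambda<\mu\le1}\mu^{2\gamma-3}\min\{\mu,T\}.
$$
If $\gamma\le1$, the right side is at most $\lambda^{2\gamma-2}/N'\le\lambda^{2\gamma-1}$. If $\gamma>1$, it is at most $T^\beta/N'$, because $\min\{\mu,T\}\le\mu^{1-\beta}T^\beta$ and $2\gamma-2\ge\beta$. This proves (6).

*Step 3: the truncated norm.* Comparing eigenvalues gives
$$A_{\lambda,p}^{-1}\preceq\sum_{i\ge0}2^{-pi}Q_{2^{i+1}\lambda}.$$
Replacing $\lambda$ by $2^{i+1}\lambda$ multiplies the right side of (6) by at most $2^{2\gamma(i+1)}$. For $p\ge2\gamma+1$ the resulting series converges, which gives the last assertion. ∎

### Proof of Proposition 2

Let $k=\lfloor\min\{n^{1/(1+\alpha\kappa)},\,n^{1-\kappa}\}\rfloor$. Then $k\to\infty$, $k/n\le\nu_k^\kappa$ and $k/n\asymp n^{-s_0}$. Fix orthonormal vectors $e_a,e_b,e_1,\dots,e_k$, and put
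$$
z=\tfrac13(e_b-2e_a),\qquad\rho^2=n\nu_k/2,\qquad t=\rho/(2\sqrt k),\qquad\theta^*=e_a+3e_b .
$$
Let $c_0\le\frac14$ be a small absolute constant. With probability $c_0k/n$, the input is a *probe* $tz+\rho g$, where $g=k^{-1/2}\sum_j\sigma_je_j$ has independent uniform signs $\sigma_j$. Otherwise the input is $e_a$ or $e_b$, with equal probability. All inputs lie in the unit ball.

The target takes the values $t/3$, $1$ and $3$, so all labels are $+1$. Multiplying each pair $(x,y)$ by a random sign would balance the classes without changing $\Sigma$ or (2).

**Proof of part (a).** Since $\mathbb Eg=0$, the plane spanned by $e_a$ and $e_b$ is invariant under $\Sigma$, with eigenvalues in $[\frac38,1]$. The other $k$ nonzero eigenvalues equal $c_0\nu_k/2\le\min\{\frac18,k^{-\alpha}\}$. Thus $\mu_j\le3^\alpha j^{-\alpha}$, the target lies in the span of the top two eigenfunctions, and the sum in (5) is at most $10(8/3)^{2\gamma}$. The margin condition holds because $t^2=n\nu_k/(8k)\ge(k/n)^{2/q}/8$.

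**Proof of part (b).** Let $n_a$ and $n_b$ count the copies of $e_a$ and $e_b$ in the sample, and let $J$ index the probes. We have $n_b<2n_a$ with probability tending to one. By Markov's inequality, $|J|\le4c_0k$ with probability at least $3/4$.

A $k\times|J|$ matrix of independent signs has smallest singular value at least $\sqrt k-C_0(\sqrt{|J|}+u)$ with probability at least $1-2e^{-u^2}$, where $C_0$ is absolute [17, Theorem 4.6.1]. Apply this conditionally on $J$, with $u=2$. For small $c_0$ and large $n$, with probability at least $1/2$,
$$
n_b<2n_a,\qquad|J|\le k,\qquad\Big\|\sum_{i\in J}a_ig_i\Big\|\ge\tfrac12\|a\|_2\ \text{ for all }a\in\mathbb R^J .
$$
Work on this event and fix any $\tau\in(0,\infty]$.

The optimality conditions for (2) give $\hat\theta_\tau=\sum_ia_ix_i$ with $0\le a_i\le\tau$. Moreover, $a_i=\tau$ if $\langle\hat\theta_\tau,x_i\rangle<1$, and $a_i=0$ if $\langle\hat\theta_\tau,x_i\rangle>1$. For $\tau=\infty$, the first case does not occur. Let $S_a$, $S_b$ and $S_J$ be the sums of the $a_i$ over the three types of input, and let $v=\sum_{i\in J}a_ig_i$. Then
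$$
\hat\theta_\tau=S_ae_a+S_be_b+tS_Jz+\rho v .
$$

Since $\langle\hat\theta_\tau,e_a\rangle\le S_a$, the optimality conditions force $S_a\ge\min\{1,\tau n_a\}$. Since $\langle\hat\theta_\tau,e_b\rangle\ge S_b$, they force $S_b\le\min\{1,\tau n_b\}$. Hence $S_b<2S_a$. Also $S_J\le2\sqrt k\,\|v\|$, by Cauchy–Schwarz and the singular value bound. The score of a new probe is therefore
$$
\langle\hat\theta_\tau,\,tz+\rho g\rangle=\frac t3(S_b-2S_a)+t^2\|z\|^2S_J+\rho^2\langle v,g\rangle<\rho^2\Big(\frac{\|v\|}{2\sqrt k}+\langle v,g\rangle\Big).
$$

The variable $\langle v,g\rangle$ is symmetric, with variance $\|v\|^2/k$ and fourth moment at most $3\|v\|^4/k^2$. By the Paley–Zygmund inequality, it is at most $-\|v\|/(2\sqrt k)$ with probability at least $3/32$. The SVM thus has error at least $3c_0k/(32n)\asymp n^{-s_0}$, for every $\tau$. ∎
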